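# Sharp large-sample rates of sample-average approximation for saddle-point problems in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz, strongly convex–strongly concave problems in dimension $d$, Pirau bounded the duality gap of the empirical saddle point by $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. The bound allows arbitrary norms but requires weak coupling between the two variables. We determine what happens without that requirement. Let $\kappa$ be the coupling constant divided by the geometric mean of the two strong convexity constants. For $n\ge d^9$ and $3\le\log(1/\delta)\le n$, the worst-case gap over all norms has exact order
$$\frac{\min\{d,\kappa^{2/3}\}+\log(1/\delta)}{n}.$$
The lower bound already holds for $n\ge d^4$ and comes from a cubic polynomial with linear noise. A second example, Euclidean and of dimension exponential in $n$, has gap at least of order $\min\{\kappa,n^{1/3}\}/n$. Hence the upper bound needs some restriction on the sample size. The second example also shows that the factor $\kappa$ in the dimension-free bound of Zhang, Hong, Wang and Zhang is optimal for $\kappa\le n^{1/3}$.

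## 1 Introduction

Consider the stochastic saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y),\qquad F(x,y)=PF(x,y,\xi),$$
where $\mathcal X,\mathcal Y\subset\mathbb R^d$ are convex and compact, and $P$ denotes expectation in $\xi$. Sample-average approximation (SAA) replaces $P$ by the empirical measure $P_S$ of an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$. It returns the saddle point $(\hat x,\hat y)$ of $\hat F=P_SF$.

**Definition 1.** The strong excess risk, or duality gap, of SAA is
$$\Delta=\max_{y\in\mathcal Y}F(\hat x,y)-\min_{x\in\mathcal X}F(x,\hat y).$$

The main theorem of Pirau [1] gives $\Delta=O((d+\log(1/\delta))/n)$ with probability $1-\delta$. It assumes $L_{x,y}\le\min(\sigma_x,\sigma_y)$, where $L_{x,y}$ is the coupling constant and $\sigma_x,\sigma_y$ are the strong convexity constants. Relaxing this assumption is left open in [1].

Earlier, Zhang et al. [2] proved $\mathbb E\Delta=O((1+\kappa)/n)$, where $\kappa=L_{x,y}/\sqrt{\sigma_x\sigma_y}$. They asked whether the dependence on $\kappa$ can be improved.

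**Notation.** We put $t=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. The Euclidean norm is $|\cdot|$.

**Contributions.** We show that the rate of [1] holds for every coupling, with a constant independent of $\kappa$. In this form it cannot be improved: it is attained when $\kappa\ge d^{3/2}$ and $n\ge d^4$. For $n\ge d^9$ we find the exact rate at every coupling. The dependence on $\kappa$ then has exponent $2/3$, whereas with unrestricted dimension the exponent $1$ of [2] is optimal for $\kappa\le n^{1/3}$. All lower bounds concern SAA, not arbitrary estimators.

**Table 1.** Bounds on $n\Delta$ for SAA, up to constants, normalized as in Section 3.

| Reference | Restriction | Type | Bound |
|---|---|---|---|
| [2] | none | upper, in expectation | $1+\kappa$ |
| [1] | weak coupling | upper | $d+t$ |
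| Theorem 1(a) | $3\le t\le n$ | lower | $\min\{d,\kappa^{2/3},n^{1/4}\}+t$ |
| Theorem 1(b) | none | upper | $d+t$ |
| Theorem 1(c) | $n\ge d^9$ | upper | $\kappa^{2/3}+t$ |
| Theorem 2 | $d\ge2^{9n}$ | lower | $\min\{\kappa,n^{1/3}\}$ |

## 2 Related work

For strongly convex Lipschitz minimization, stability gives the rate $1/n$ in expectation [4], and with high probability up to logarithms [5]. Puchkin and Zhivotovskiy [3] obtained $(d+t)/n$ by localized chaining, which [1] adapts to saddle points. Theorem 1(b) uses the same method.

Stability bounds for minimax problems appear in [2, 6, 7]. Li and Liu [7] obtain fast high-probability rates with a factor $\log n$ and constants depending on the coupling. Zhu, Li and Liu [8] study primal risk for smooth losses. Separations between notions of generalization, without strong convexity in both variables, are given in [9, 10]. To our knowledge, no published lower bound shows that the factor $d$ of [1] or the factor $\kappa$ of [2] can occur.

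We use several ideas from stochastic convex optimization. Splitting the noise into a linear part and a Bregman divergence of small variance is due to Carmon, Livni and Yehudayoff [12]. Bounding a linear process through a strongly convex function is standard [14]. Our second example uses a random coordinate seminorm, as in [4], and a solution that records the sample, in the spirit of [11, 13].

## 3 Assumptions and main result

Fix norms $\|\cdot\|_x,\|\cdot\|_y$, with dual norms $\|\cdot\|_{*x},\|\cdot\|_{*y}$. The following conditions are imposed for almost every $\xi$. They are the first three assumptions of [1].

**Assumption 1.** $F(\cdot,y,\xi)$ is $\sigma_x$-strongly convex in $\|\cdot\|_x$, and $F(x,\cdot,\xi)$ is $\sigma_y$-strongly concave in $\|\cdot\|_y$.

**Assumption 2.** These two functions are $L_x$-Lipschitz and $L_y$-Lipschitz, respectively.

**Assumption 3.** $F(\cdot,\cdot,\xi)$ is continuously differentiable, and
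$$\|\nabla_xF(x,y,\xi)-\nabla_xF(x,\bar y,\xi)\|_{*x}\le L_{x,y}\|y-\bar y\|_y,$$
$$\|\nabla_yF(x,y,\xi)-\nabla_yF(\bar x,y,\xi)\|_{*y}\le L_{x,y}\|x-\bar x\|_x.$$

Put $M=\max\{L_x^2/\sigma_x,L_y^2/\sigma_y\}$. Multiplying $F$ by a positive constant changes neither $\Delta/M$ nor $L_{x,y}/\sqrt{\sigma_x\sigma_y}$.

Let $Q(n,d,\kappa,t)$ be the infimum of all $q$ such that $\Pr(\Delta>Mq)\le e^{-t}$ for every problem in dimension $d$, with any norms, that satisfies Assumptions 1–3 and $L_{x,y}\le\kappa\sqrt{\sigma_x\sigma_y}$.

**Theorem 1.** Let $d\ge1$, $\kappa\ge0$ and $3\le t\le n$, and write $Q=Q(n,d,\kappa,t)$.

(a) $Q\gtrsim(\min\{d,\kappa^{2/3},n^{1/4}\}+t)/n$.

(b) $Q\lesssim(d+t)/n$. This bound needs only Assumptions 1 and 2.

(c) If $n\ge d^9$, then $Q\lesssim(\kappa^{2/3}+t)/n$.

In particular, for $n\ge d^9$,
$$Q\asymp\frac{\min\{d,\kappa^{2/3}\}+t}{n}.$$

The next result shows that (c) fails if the dimension is unrestricted.

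**Theorem 2.** Let $d\ge2^{9n}$ and $\min\{\kappa,n^{1/3}\}\ge128$. There is a problem with Euclidean norms, satisfying Assumptions 1–3 and $L_{x,y}\le\kappa\sqrt{\sigma_x\sigma_y}$, such that with probability at least $7/8$,
$$\Delta\ge cM\,\frac{\min\{\kappa,n^{1/3}\}}{n}.$$

## 4 Examples

This section proves the lower bounds. An example of smaller dimension is placed in $\mathbb R^d$ by adding coordinates fixed at zero.

### 4.1 A cubic game

In this game the maximizing player chooses a direction in which the opponent's objective has low curvature. The sample aligns that direction with its own noise. The noise then conceals a descent direction of the population objective.

Let $k\ge1$ be an integer with $k^4\le n$, and put $\theta=\frac18\sqrt{k/n}$. Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$. Write $x=(u,a)$ and $y=(v,s)$, both in $\mathbb R^k\times\mathbb R$. Define
$$\mathcal X=\{|u|\le80\theta\sqrt k,\ 0\le a\le\theta\},\qquad \|x\|_x=\max\{\|u\|_\infty,|a|\},$$
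$$\mathcal Y=\{\|v\|_\infty\le1,\ |v|^2\le s\le k\},\qquad \|y\|_y^2=\frac{\theta^2}{k}\Big(\frac{|v|^2}{k}+\frac{s^2}{k^2}\Big),$$
and
$$F(x,y,\xi)=\tfrac12|u|^2-a\langle u,v\rangle+\tfrac12(s+1)a^2-\theta a+\langle\xi,u\rangle+\tfrac\theta k\langle\xi,v\rangle-\tfrac12\|y\|_y^2.$$

**The assumptions.** The second derivative in a direction $\dot x=(\dot u,\dot a)$ is
$$|\dot u-\dot av|^2+(1+s-|v|^2)\dot a^2\ \ge\ \tfrac12\big(\|\dot u-\dot av\|_\infty+|\dot a|\big)^2\ \ge\ \tfrac12\|\dot x\|_x^2.$$
Thus we may take $\sigma_x=1/2$. Apart from its last term, $F$ is affine in $y$, so we may take $\sigma_y=1$.

Since $k\theta\le1/8$,
$$\|\nabla_xF\|_{*x}=\|u-av+\xi\|_1+|(s+1)a-\langle u,v\rangle-\theta|\le1+Ck\theta\le C.$$
A direction $\dot y=(\dot v,\dot s)$ of unit norm has $|\dot v|\le k/\theta$ and $|\dot s|\le k^{3/2}/\theta$. Therefore
$$\|\nabla_yF\|_{*y}\le81k^{3/2}\theta+1+\|y\|_y\le C,$$
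because $k^{3/2}\theta=k^2/(8\sqrt n)\le1/8$. Hence $M\le C$.

For unit directions $\dot x,\dot y$, the mixed derivative satisfies
$$|a\dot a\dot s-\dot a\langle u,\dot v\rangle-a\langle\dot u,\dot v\rangle|\le(1+80+1)k^{3/2}.$$
Thus $L_{x,y}/\sqrt{\sigma_x\sigma_y}\le125k^{3/2}$.

**The noise.** Let $Z=P_S\xi$. Each coordinate of $nZ$ has second moment $m=n/k\ge1$ and fourth moment at most $m+3m^2\le4m^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt m/2$. Consequently,
$$\mathbb E\|Z\|_1\ge4\theta,\qquad \mathbb E|Z|^2=1/n,\qquad \mathbb E\|Z\|_1^2\le k/n=64\theta^2.$$
By the Paley–Zygmund and Markov inequalities, the event
$$\|Z\|_1\ge2\theta,\qquad |Z|\le10/\sqrt n\tag{1}$$
has probability at least $1/16-1/100>e^{-3}$.

**The empirical saddle point.** Suppose (1) holds, and put $\hat x=(-Z,0)\in\mathcal X$. Let $\hat y=(\hat v,\hat s)$ maximize $\hat F(\hat x,\cdot)$. Equivalently, it maximizes
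$$\tfrac\theta k\langle Z,v\rangle-\tfrac12\|y\|_y^2.$$
This expression is strictly decreasing in $s\ge0$, so $\hat s=|\hat v|^2$. Comparison with the feasible point $(\operatorname{sign}Z,k)$ gives
$$\langle Z,\hat v\rangle\ge\|Z\|_1-\theta\ge\theta.$$
At $(\hat x,\hat y)$ we have $\nabla_u\hat F=0$ and $\partial_a\hat F=\langle Z,\hat v\rangle-\theta\ge0$. Hence $\hat x$ minimizes $\hat F(\cdot,\hat y)$, and $(\hat x,\hat y)$ is the unique empirical saddle point.

The point $x'=(\theta\hat v,\theta)$ is feasible. Using $\hat s=|\hat v|^2$, we obtain
$$\Delta\ge F(\hat x,\hat y)-F(x',\hat y)=\tfrac12|Z|^2+\tfrac12\theta^2\ge\frac{k}{128n}.\tag{2}$$

*Proof of Theorem 1(a).* We first show $Q\gtrsim t/n$. Take $F=x^2/2-\xi x-y^2/2$ on $[-1,1]^2$, with $\xi$ a uniform sign. Then $\Delta=(P_S\xi)^2/2$.

Divide the sample into $j=\lfloor t/3\rfloor$ blocks, each of size at least $n/(2j)$. By Paley–Zygmund and symmetry, a block's sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. This happens in all blocks with probability greater than $e^{-t}$, and then $\Delta\gtrsim t/n$.

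Now put $k=\lfloor\min\{d-1,\kappa^{2/3}/25,n^{1/4}\}\rfloor$. If $k\ge1$, then (2) gives $Q\gtrsim k/n$. If $k=0$, the minimum in (a) is at most $25$, and $Q\gtrsim t/n$ suffices. ∎

### 4.2 A Euclidean game with bilinear coupling

*Proof of Theorem 2.* Put $k=\frac12\min\{\kappa,n^{1/3}\}\ge64$, $p=k/n$ and $N=8n$. Let $\xi$ be uniform on $[N]$.

Index the coordinates of $\mathbb R^{2^N}$ by subsets $B\subset[N]$, and let $\Pi_i$ project onto the coordinates with $i\in B$. For $A\subset[N]$, define the unit vector
$$\psi_A(B)=\mathbf 1\{B\subset A\}\sqrt{p^{\#B}(1-p)^{\#A-\#B}}.$$
Its squared coordinates form the law of a random subset of $A$ with independent inclusion probability $p$. Therefore
$$\langle\psi_A,\psi_{A'}\rangle=(1-p)^{\#(A\triangle A')/2}\ge1-p\,\#(A\triangle A'),\tag{3}$$
$$|\Pi_i\psi_A|=\sqrt p\,\mathbf 1\{i\in A\},\qquad \Big|\sum_{i\in A}\Pi_i\psi_A-p\,\#A\,\psi_A\Big|^2\le p\,\#A.\tag{4}$$
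The left side of the last inequality is a binomial variance.

Let $\mathcal X$ be the centered ball of radius $\sqrt p$ in $\mathbb R^{2^N}$. Write $y=(v,w)\in\mathbb R^N\times\mathbb R^{2^N}$, and let $\mathcal Y$ be the convex hull of the points
$$y_A=\Big(\frac{\mathbf 1_A}{4n},\frac{\psi_A}{4n\sqrt p}\Big),\qquad A\subset[N].$$
Define
$$F(x,y,\xi)=\tfrac12|x|^2+|\Pi_\xi x|+\frac{|x|}{\sqrt n}-2k\langle x,w\rangle+v_\xi-\frac1{2n}\sum_iv_i-\tfrac12|y|^2.$$
Here $\sigma_x=\sigma_y=1$, and the coupling constant is $2k\le\kappa$. Both Lipschitz constants are at most $C$, since $k\sqrt p\le1$. We restore differentiability at the end.

Let $A$ be the set of observed values. The expected number of colliding pairs is at most $n/16$, so $\#A\ge n/2$ with probability at least $7/8$. We claim that $(0,y_A)$ is then the empirical saddle point.

First, differentiate $\hat F(0,\cdot)$ at $y_A$ in the direction $y_{A'}-y_A$, and put $j=\#(A\triangle A')$. The derivative in $v_i$ is at least $1/(4n)$ for $i\in A$, and equals $-1/(2n)$ otherwise. Thus the $v$-coordinates contribute at most $-j/(16n^2)$. By (3), the $w$-coordinates contribute at most $j/(16n^2)$. So $y_A$ maximizes $\hat F(0,\cdot)$.

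Second, (4) gives
$$P_S|\Pi_\xi x|\ge\frac1{n\sqrt p}\sum_{i\in A}\langle\Pi_i\psi_A,x\rangle\ge\frac{\#A}{n}\sqrt p\,\langle\psi_A,x\rangle-\frac{|x|}{\sqrt n}.$$
At $y_A$ the coupling term equals $-\frac12\sqrt p\,\langle\psi_A,x\rangle$. Hence $\hat F(x,y_A)\ge\hat F(0,y_A)$ when $\langle\psi_A,x\rangle\ge0$. The same inequality is immediate when $\langle\psi_A,x\rangle<0$. This proves the claim.

Since $\#A\le n$ and $n^{-1/2}\le\sqrt p/8$, for $0\le a\le\sqrt p$ we have
$$F(a\psi_A,y_A)-F(0,y_A)\le\tfrac12a^2+a\sqrt p\,\big(\tfrac18+\tfrac18-\tfrac12\big).$$
Taking $a=\sqrt p/4$ gives $\Delta\ge k/(32n)$.

Finally, replace the two unsquared norms in $F$ by $(|\cdot|^2+\beta^2)^{1/2}$. The objective becomes smooth, the constants are preserved, and $F$ changes uniformly by at most $2\beta$. As $\beta\to0$, compactness and uniqueness imply that the saddle point and its gap converge for every sample. There are finitely many samples, so a small enough $\beta>0$ gives $\Delta\ge k/(64n)$ on the same event. ∎

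## 5 Proof

We now prove Theorem 1(b) and (c). Part (c) rests on two observations.

1. For large samples the noise is essentially linear. Over a sublevel set of height $D$ of a strongly convex function, linear noise has size $\sqrt{D/n}$ in every norm.
2. Outside an event of probability $Ce^{-t}$, the empirical saddle point lies in one of $e^t$ fixed sets of diameter $C/\sqrt n$. This makes the dependence on $t$ additive.

### 5.1 Preliminaries and part (b)

Rescale $F$ and the norms so that $\sigma_x=\sigma_y=1$, $L_x,L_y\le1$ and $L_{x,y}\le\kappa$. Put $\mathcal Z=\mathcal X\times\mathcal Y$ and $\|z\|^2=\|x\|_x^2+\|y\|_y^2$. We work in the affine hull of $\mathcal Z$.

A *potential* is a continuous, $1$-strongly convex function $\Psi$ on $\mathcal Z$ with minimum value zero. If its minimizer is $z_0$, then $\Psi(z)\ge\frac12\|z-z_0\|^2$.

For $z=(x,y)$ and $\bar z=(\bar x,\bar y)$, put
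$$\phi(z,\bar z)=F(x,\bar y,\xi)-F(\bar x,y,\xi).$$
If $\mu$ is $P$ or an empirical measure, let $z_\mu$ be the saddle point of $\mu F$. Then $\Psi_\mu(z)=\mu\phi(z,z_\mu)$ is a potential. Antisymmetry of $\phi$ gives
$$\Psi_\mu(z_\nu)+\Psi_\nu(z_\mu)=(\mu-\nu)\phi(z_\nu,z_\mu).\tag{5}$$
We abbreviate $z^*=z_P$, $z_S=z_{P_S}$ and $\Psi_S=\Psi_{P_S}$.

Let $b(z)$ be the pair of population best responses to $z$, that is, the minimizer of $P\phi(\cdot,z)$. Then $\Delta=-P\phi(b(z_S),z_S)$. Since $\Psi_S$ is a potential,
$$\Delta+\tfrac12\|b(z_S)-z_S\|^2\le(P_S-P)\phi(b(z_S),z_S).\tag{6}$$

**Lemma 1.** Under Assumptions 1 and 2, with probability at least $1-e^{-t}$, all $z,\bar z\in\mathcal Z$ satisfy
$$|(P_S-P)\phi(z,\bar z)|\le\tfrac18\big(\|z-z^*\|^2+\|\bar z-z^*\|^2\big)+C\frac{d+t}{n}.$$

The proof is in Appendix A. On this event, (5) gives
$$\|z_S-z^*\|^2\le\Psi_P(z_S)+\Psi_S(z^*)\le\tfrac18\|z_S-z^*\|^2+C\frac{d+t}{n}.$$
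The right side of (6) is then at most $\frac14\|b(z_S)-z_S\|^2+C(d+t)/n$. Therefore
$$\Delta+\Psi_P(z_S)+\|z_S-z^*\|^2+\|b(z_S)-z^*\|^2\lesssim\frac{d+t}{n}.\tag{7}$$
This proves Theorem 1(b).

### 5.2 Part (c)

It suffices to prove the bound with failure probability $Ce^{-t}$, since $t$ can then be increased by a constant. If $t>d$ or $\kappa>d^{3/2}$, the bound follows from (7). From now on, assume
$$3\le t\le d,\qquad \kappa\le d^{3/2},\qquad n\ge d^9.\tag{8}$$

Integrating Assumption 3 gives
$$|F(x,y,\xi)-F(\bar x,y,\xi)-F(x,\bar y,\xi)+F(\bar x,\bar y,\xi)|\le\kappa\|x-\bar x\|_x\|y-\bar y\|_y.\tag{9}$$
For $w\in\mathcal Z$, define the potential $\Phi_w=P\phi(\cdot,w)-P\phi(b(w),w)$. Applying (9) to each player, followed by Cauchy–Schwarz, yields
$$\Phi_w(b(z))\le\Phi_w(b(z))+\Phi_z(b(w))\le\kappa\|b(z)-b(w)\|\,\|z-w\|.\tag{10}$$

Note that $b(z^*)=z^*$ and $\Phi_{z^*}=\Psi_P$. By (7), (8) and (10), on the event of Lemma 1 both $z_S$ and $b(z_S)$ belong to
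$$\mathcal N=\{z\in\mathcal Z:\ \|z-z^*\|^2\le C_1d/n,\ \ \Psi_P(z)\le C_1d^{5/2}/n\},$$
where $C_1$ is an absolute constant.

Define
$$g=(\nabla_xF(z^*,\xi),-\nabla_yF(z^*,\xi)),\qquad \zeta=g-Pg,\qquad Z_S=P_S\zeta.$$
Then $\|\zeta\|_*\le3$. Also define the seminorm $|h|_P=(P\langle\zeta,h\rangle^2)^{1/2}\le3\|h\|$.

**Lemma 2.** Under (8), with probability at least $1-e^{-t}$,
$$\sup_{z,\bar z\in\mathcal N}|(P_S-P)\phi(z,\bar z)-\langle Z_S,z-\bar z\rangle|\le C/n.$$

**Lemma 3.** Let $\Psi$ be a fixed potential, let $D,\varepsilon,r,q>0$, and put $K=\{\Psi\le D\}$.

(i) $K$ has a Borel partition into at most $\exp(CD/\varepsilon^2)$ sets of $|\cdot|_P$-diameter at most $\varepsilon$.

(ii) With probability at least $1-e^{-q}$, every $h\in K-K$ with $|h|_P\le\varepsilon$ and $\|h\|\le r$ satisfies
$$|\langle Z_S,h\rangle|\le C\big(\sqrt{D/n}+\varepsilon\sqrt{q/n}+rq/n\big).$$

**Lemma 4.** Under (8), there is a set $\mathcal G$ of samples, of probability at least $1-Ce^{-t}$, on which the conclusions of Lemmas 1 and 2 hold and
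$$\|z_S-z^*\|^2\le Ct/n,\qquad \langle Z_S,z^*-z_S\rangle\le Ct/n.\tag{11}$$
Moreover, $\mathcal G$ has a partition into at most $e^t$ classes such that $\|z_S-z_{S'}\|\le C/\sqrt n$ whenever $S,S'$ are in the same class.

These lemmas are proved in Appendices B–D.

*Proof of Theorem 1(c).* Put $k=\kappa^{2/3}+t\le2d$ and $r_j=2^j\sqrt{k/n}$ for $j\ge0$. By (6) and Lemma 2, every $S\in\mathcal G$ satisfies
$$\Delta+\tfrac12\|b(z_S)-z_S\|^2\le\langle Z_S,b(z_S)-z_S\rangle+C/n.\tag{12}$$

For a class $\mathcal C$ of Lemma 4, let
$$\mathcal C_j=\{S\in\mathcal C:\ \|b(z_S)-z_S\|\le r_j\}.$$
If this set is nonempty, fix one of its members and denote that member's saddle point by $w$. The point $w$ depends only on $(\mathcal C,j)$, so it is deterministic. For every $S\in\mathcal C_j$, the triangle inequality, (11) and (10) give
$$\|b(z_S)-b(w)\|\le Cr_j,\qquad \|b(w)-z^*\|\le Cr_j,$$
$$\Phi_w(b(z_S))\le C\kappa r_j/\sqrt n\le C2^jk^2/n.$$

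Apply Lemma 3(ii) to $\Phi_w$, with $D=C2^jk^2/n$, with $\varepsilon,r\asymp r_j$, and with $q=2t+j$. Apply Hoeffding's inequality at the same confidence to $\langle Z_S,b(w)-z^*\rangle$. Outside an event of probability $2e^{-2t-j}$, every $S\in\mathcal C_j$ satisfies
$$\langle Z_S,b(z_S)-z^*\rangle\lesssim\frac{2^{j/2}k}{n}+r_j\sqrt{\frac qn}+\frac{r_jq}{n}\lesssim2^j(j+1)\frac kn.$$
Summed over all classes and all $j$, the failure probability is at most $4e^{-t}$.

For a remaining sample, take the smallest $j$ with $\|b(z_S)-z_S\|\le r_j$. If $j=0$, then (11) and (12) give $\Delta\lesssim k/n$. Otherwise $\|b(z_S)-z_S\|>r_j/2$, and they give
$$\Delta\le\big(C2^j(j+1)-4^j/8\big)\frac kn\lesssim\frac kn.\qquad∎$$

**Remark 1.** Inequality (12) also gives $\Delta\le\frac12\|Z_S\|_*^2+C/n$. For Euclidean norms, the bounded-differences inequality yields $\|Z_S\|_*^2\lesssim t/n$ with probability $1-e^{-t}$. Under (8), the Euclidean rate is therefore $O(t/n)$, even at $\kappa=d^{3/2}$, where the worst norm gives order $d/n$. The non-Euclidean norm in Section 4.1 is thus essential.

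## 6 Conclusion

The weak-coupling assumption of [1] can be removed, and the resulting bound is sharp once $\kappa\ge d^{3/2}$ and $n\ge d^4$. For $n\ge d^9$, the best improvement valid in all norms replaces $d$ by $\min\{d,\kappa^{2/3}\}$.

The exponent $9$ has not been optimized, but Theorem 2 shows that some relation between $n$ and $d$ is necessary. We have not determined how the coupling exponent passes from $2/3$ to $1$ as the dimension grows.

## Appendix A. Proof of Lemma 1

Put $\nu(z)=(P_S-P)(F(z,\xi)-F(z^*,\xi))$. Each $F(\cdot,\xi)$ is $\sqrt2$-Lipschitz. By Hoeffding's inequality, the increments of $\nu$ are sub-Gaussian with scale $C\|z-\bar z\|/\sqrt n$.

A subset of a ball of radius $r$ has an $\varepsilon$-net of size at most $(3r/\varepsilon)^{2d}$, for $\varepsilon\le r$. Dudley's entropy bound and the bounded-differences inequality [15] therefore give
$$\sup_{\|z-z^*\|\le r}|\nu(z)|\le Cr\sqrt{(d+q)/n}$$
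with probability at least $1-e^{-q}$.

Let $\rho^2=(d+t)/n$, and use this bound with $r=2^j\rho$ and $q=t+j+1$ for all $j\ge0$. The total failure probability is at most $e^{-t}$. The $j$th bound is at most
$$C2^j\sqrt{j+2}\,\rho^2\le\tfrac184^{j-1}\rho^2+C'\rho^2.$$
Choosing the smallest ball containing $z$ gives $|\nu(z)|\le\frac18\|z-z^*\|^2+C\rho^2$. The lemma follows from $(P_S-P)\phi(z,\bar z)=\nu(x,\bar y)-\nu(\bar x,y)$. ∎

## Appendix B. Proof of Lemma 2

Define
$$R(z)=F(z,\xi)-F(z^*,\xi)-\langle\nabla F(z^*,\xi),z-z^*\rangle.$$
The expression to be bounded is $(P_S-P)(R(x,\bar y)-R(\bar x,y))$.

The potential $\Psi_P$ is a sum of nonnegative functions of $x$ and of $y$. Hence both mixed points lie in the set $\mathcal N'$ obtained from $\mathcal N$ by doubling $C_1$. It suffices to bound $|(P_S-P)R|$ on $\mathcal N'$.

Convexity and concavity give $R(x,y^*)\ge0\ge R(x^*,y)$. Optimality of $z^*$ gives
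$$P\big(R(x,y^*)-R(x^*,y)\big)=\Psi_P(z)-\langle Pg,z-z^*\rangle\le\Psi_P(z).$$
Together with (9), this shows that on $\mathcal N'$,
$$P|R(z)|\le\Psi_P(z)+\kappa\|z-z^*\|^2\lesssim d^{5/2}/n.$$
The function $R$ is $3$-Lipschitz and vanishes at $z^*$. Thus, on $\mathcal N'$,
$$|R(z)|\lesssim\sqrt{d/n},\qquad PR(z)^2\lesssim d^3n^{-3/2}.$$

Take a $1/n$-net of $\mathcal N'$ of size at most $\exp(Cd\log n)$. Since $t\le d$, Bernstein's inequality and a union bound give, with probability at least $1-e^{-t}$,
$$\sup_{\mathcal N'}|(P_S-P)R|\lesssim\frac1n\bigg(1+\sqrt{\frac{d^4\log n}{\sqrt n}}+\frac{d^{3/2}\log n}{\sqrt n}\bigg).$$
The bracket is bounded by an absolute constant because $d\le n^{1/9}$. ∎

## Appendix C. Proof of Lemma 3

Let $z_0$ minimize $\Psi$, and put
$$\Psi^*(p)=\max_{z\in\mathcal Z}\{\langle p,z-z_0\rangle-\Psi(z)\}.$$
By the duality between strong convexity and smoothness [14], $\Psi^*$ is differentiable and
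$$\Psi^*(p+h)\le\Psi^*(p)+\langle h,\nabla\Psi^*(p)\rangle+\tfrac12\|h\|_*^2.$$
Start from $\Psi^*(0)=0$ and add the independent centered summands of $\pm\lambda Z_S$ one at a time. This gives $\mathbb E\Psi^*(\pm\lambda Z_S)\le9\lambda^2/(2n)$.

For $z\in K$, we have $\pm\lambda\langle Z_S,z-z_0\rangle\le D+\Psi^*(\pm\lambda Z_S)$. Taking $\lambda=\sqrt{nD}$ yields
$$\mathbb E\sup_{h\in K-K}\langle Z_S,h\rangle\le C\sqrt{D/n}.\tag{13}$$

For fixed $K$ and $\zeta$, inequality (13) holds for every sample size. Let $\gamma$ be a centered Gaussian vector with the covariance of $\zeta$. The central limit theorem and Fatou's lemma give
$$\mathbb E\sup_{h\in K-K}\langle\gamma,h\rangle\le C\sqrt D.$$
If $K$ contains $J$ points at pairwise $|\cdot|_P$-distance greater than $\varepsilon/2$, Sudakov's inequality [15] bounds this expectation below by $c\varepsilon\sqrt{\log J}$. Taking a maximal such set proves (i).

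For (ii), we use the following consequence of Talagrand's inequality [15]. If $W$ is the supremum of the empirical averages of centered functions with variance at most $\varepsilon^2$ and absolute value at most $3r$, then with probability at least $1-e^{-q}$,
$$W\le2\mathbb EW+C\big(\varepsilon\sqrt{q/n}+rq/n\big).$$
Apply this to the symmetric family of functions $\langle\zeta,h\rangle$ in (ii), and use (13). ∎

## Appendix D. Proof of Lemma 4

**Initial localization.** Put $D=At/n$ and $K=\{\Psi_P\le D\}$, where $A$ is a large absolute constant. Apply Lemma 3(ii) with $q=t$ and $\varepsilon,r\asymp\sqrt D$. With probability at least $1-e^{-t}$,
$$\sup_{z\in K}\langle Z_S,z^*-z\rangle\le C\sqrt{Dt/n}\le D/2.\tag{14}$$
Let $\mathcal G_0$ be the intersection of this event with the events of Lemmas 1 and 2.

Suppose $S\in\mathcal G_0$ and $\Psi_P(z_S)>D$. By convexity, $z^*+\frac{D}{\Psi_P(z_S)}(z_S-z^*)$ belongs to $K$. Hence (14) gives $\langle Z_S,z^*-z_S\rangle\le\Psi_P(z_S)/2$. On the other hand, (5) and Lemma 2 give
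$$\Psi_P(z_S)\le\langle Z_S,z^*-z_S\rangle+C/n.$$
Together these imply $\Psi_P(z_S)\le2C/n$, a contradiction for large $A$. Thus $z_S\in K$ on $\mathcal G_0$, which proves (11).

**One refinement.** Say that a set $\mathcal C\subset\mathcal G_0$ has *level* $m$ if some potential $\Psi$ satisfies $\Psi(z_S)\le m/n$ for all $S\in\mathcal C$. In particular, $\mathcal G_0$ has level $At$.

Suppose $\mathcal C$ has level $m\ge m_*$. Put
$$K=\{\Psi\le m/n\},\qquad \varepsilon=\frac{c_0m}{\sqrt{tn}},\qquad r=\sqrt{8m/n},$$
where the absolute constants $c_0$ and $m_*$ are chosen below. The diameter of $K$ is at most $r$.

Remove from $\mathcal C$ the samples for which Lemma 3(ii) fails with $q=3t$. This removes probability at most $e^{-3t}$. Split the remaining samples according to the cell of Lemma 3(i) containing $z_S$. There are at most $\exp(Ct/(c_0^2m))$ subclasses.

For $S,S'$ in one subclass, (5), Lemma 2 and Lemma 3(ii) give
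$$\Psi_{S'}(z_S)\le\langle Z_{S'}-Z_S,z_S-z_{S'}\rangle+\frac Cn\le\frac Cn\Big(\sqrt m+c_0m+\frac{t\sqrt m}{\sqrt n}+1\Big).$$
By (8), $t\le\sqrt n$. Choose $c_0$ small and then $m_*$ large, so that the last expression is at most $m/(2n)$. Fixing one member $S'$ of each nonempty subclass shows that the subclass has level $m/2$, with the deterministic potential $\Psi_{S'}$.

**Iteration.** Refine all classes until their level is below $m_*$. The values of $m$ decrease geometrically, so at every stage the number of classes is at most
$$\exp\Big(\frac{Ct}{c_0^2}\sum_m\frac1m\Big)\le\exp\Big(\frac{2Ct}{c_0^2m_*}\Big)\le e^t,$$
after increasing $m_*$ if necessary.

There are at most $1+\log_2(At)$ stages. The total probability removed is therefore at most $(1+\log_2(At))e^{-2t}\le Ce^{-t}$. Let $\mathcal G$ consist of the samples that remain. Within each final class, the saddle points have diameter at most $\sqrt{8m_*/n}$. ∎
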